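# Automatic First-Order Proofs for Recursively Specified Coalgebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonsangue et al. gave a procedure, generic in the type functor, that decides equations between closed generalized regular expressions. Such expressions denote finite-state behaviours. We extend decidability to infinite-state operations and to arbitrary quantifiers. Take any finitary set functor, and finitely many operations defined by guarded recursive equations whose parameters are passed on but not inspected. We prove that the first-order theory of the final coalgebra with these operations is decidable. The algorithm is uniform in the equations when the functor is computable on finite sets. For finitely branching labelled transition systems, the theory stays decidable when modal μ-calculus formulas are added as predicates. It then contains both bisimilarity and model checking of pushdown processes. For integer-weighted systems, in contrast, it is undecidable whether a specified behaviour can deadlock, and whether it is finite-state.

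## 1 Introduction

Two regular expressions can be compared mechanically, because Kleene's theorem turns them into finite automata. Coalgebra makes this argument independent of the type of system. A functor $\mathscr G$ describes the possible transitions of a state, and the final $\mathscr G$-coalgebra contains each behaviour of that type exactly once [15]. Silva, Bonsangue and Rutten [17] derived a language of generalized regular expressions from every non-deterministic functor. Bonsangue et al. [1] then gave a decision procedure for their equivalence and implemented it in the prover CIRC.

The discussion in [1] points out the cost of this automation. General coinductive provers accept recursively defined operations and goals with variables, but they need not reach an answer. The procedure of [1] always answers, but only for equations between closed finite-state expressions, and it leaves weighted and probabilistic systems to future work. It is natural to ask how much of the richer language can be decided for all functors at once.

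Two classical theorems go in different directions. Sénizergues [16] proved that bisimilarity of pushdown processes is decidable. This allows recursion with parameters, but the goal is a single equation. Maher [12] proved that the first-order theory of infinite trees is decidable. This allows arbitrary quantifiers, but the operations are free constructors.

In this paper we combine the two directions, for every finitary functor. For labelled transition systems we can, for example, decide

$$\forall x\,\bigl(\varphi(x)\to\exists y\,(\psi(y)\wedge E(x,y)=F(x,y))\bigr).$$

Here $E$ and $F$ are pushdown processes that may hand control to $x$ or $y$, equality is bisimilarity, and $\varphi,\psi$ are μ-calculus formulas. The quantifiers range over all finitely branching behaviours, including those with no finite description.

The contributions are as follows.

* For every finitary functor and every guarded recursive specification in the format of Definition 1, the first-order theory of the final coalgebra is decidable (Theorem 1). To our knowledge this is new even for deterministic automata.
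* For labelled transition systems, μ-calculus predicates may be added, and witnesses can be synthesized (Theorem 2).
* For integer weights, reachability of deadlock and being finite-state are undecidable (Theorem 5). So Theorem 2 does not extend to all functors.

*Organization of the paper.* Section 2 defines specifications. Section 3 states the main results and outlines the procedure. Section 4 describes the final coalgebra as an algebra of trees. Section 5 handles quantifiers, using a bound that is computed in Section 6. Section 7 treats transition systems and weighted systems. Section 8 discusses related and future work.

## 2 Recursive Specifications for Coalgebras

Throughout, $\mathscr G$ is a finitary set functor and the bijection $\zeta\colon Z\to\mathscr GZ$ is its final coalgebra. We call $\mathscr G$ *effective* if the elements of the sets $\mathscr G\{1,\dots,n\}$ have finite codes on which equality is decidable and the action of $\mathscr G$ on maps is computable. The non-deterministic functors of [1] are effective. They remain so if finitely supported integer weights or rational distributions are added as ingredients.

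Finality, applied to $X+Z$, gives the following principle.

**(C)** For every $e\colon X\to\mathscr GX+Z$ there is exactly one $h\colon X\to Z$ such that $h(x)=e(x)$ if $e(x)\in Z$, and $\zeta(h(x))=\mathscr Gh(e(x))$ otherwise.

**Specifications.** A *shape* is an element $\phi\in\mathscr G\{1,\dots,r\}$. Its *instance* $\phi(u_1,\dots,u_r)$ is $\mathscr G(i\mapsto u_i)(\phi)$.

**Definition 1.** A *specification* is a non-empty finite signature with, for each symbol $A$, an equation

$$\zeta(A(x_1,\dots,x_n))=\phi_A(R_{A,1},\dots,R_{A,r}).$$

Here $\phi_A$ is a shape and the $R_{A,i}$ are finite terms over the signature and $x_1,\dots,x_n$.

By padding, all shapes have the same $r\ge1$. We also assume, adding symbols if necessary, that each shape $\phi$ in use has a *constructor* $\hat\phi$, with $\zeta(\hat\phi(x_1,\dots,x_r))=\phi(x_1,\dots,x_r)$.

**Example 1.** A finite coalgebra is a specification by nullary symbols. By the Kleene theorem of [17], every generalized regular expression is therefore available as a constant.

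For labelled transition systems, $\mathscr G=\mathscr P_\omega(\mathsf{Id})^{Act}$ with $Act$ finite, specifications are the first-order grammars of [10]. These capture pushdown processes. For instance, with

$$\zeta(\mathsf{cnt}(x))=a.\mathsf{cnt}(\mathsf{pop}(x))+b.x,\qquad \zeta(\mathsf{pop}(x))=b.x,$$

the process $\mathsf{cnt}(x)$ continues as $x$ after each word $a^nb^{n+1}$.

**Example 2.** For integer-weighted systems, $\mathscr G=(\mathbb Z^{(-)})^{\{a,b\}}$, consider $\zeta(\mathsf{diff}(x,y))=a.x-a.y$. If $x\ne y$, then both arguments are successors of $\mathsf{diff}(x,y)$. If $x=y$, the weights cancel and there is no transition.

**Trees and expressions.** A *tree* is a finite or infinite term over the signature, possibly with variables as leaves. An *expression* is a tree with finitely many distinct subtrees. Its *size* $|E|$ is the number of its distinct non-variable subtrees. Up to renaming, there are finitely many pairs of expressions of bounded size. Let $m$ be the largest arity, and let $\beta\ge1$ bound all $|R_{A,i}|$.

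Substitutions act on the right. We have $|E\sigma|\le|E|+|\sigma|$, where $|\sigma|$ counts the distinct non-variable subtrees of all the $x\sigma$ together. For $H\neq x$, let $\mu x.H$ be the unique tree $M$ with $M=H[M/x]$. It does not contain $x$, and its size is at most $|H|$. We fix a closed expression $\Omega=\mu x.\hat\phi(x,\dots,x)$, of size $1$.

Write a non-variable tree as $T=A(x_1,\dots,x_n)\sigma_T$. Its *successors* are the trees $T^i=R_{A,i}\sigma_T$, and we put $\delta(T)=\phi_A(T^1,\dots,T^r)$. Note that $(T\sigma)^i=T^i\sigma$. A *$k$-descendant* is a tree reached in at most $k$ successor steps. A $k$-descendant of $E$ has size at most $|E|+\beta k$ and has no new variables.

**Semantics.** Let $v$ be a valuation of the variables in $Z$. Apply (C) to the map given by $v$ on variables and by $\delta$ on other trees. This assigns a value $T(v)\in Z$ to each tree. By uniqueness, $(T\sigma)(v)$ is the value of $T$ under the valuation $x\mapsto(x\sigma)(v)$.

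*Formulas* are built from equations $E=F$ between expressions, using Boolean connectives and quantifiers over $Z$.

## 3 A Decision Procedure for First-Order Properties

**Theorem 1.** *Let $\mathscr G$ be a finitary set functor.*

*a) For every specification, the set of sentences true in $Z$ is decidable.*

*b) If $\mathscr G$ is effective, one algorithm decides truth in $Z$ given both the specification and the sentence.*

**Theorem 2.** *Let $\mathscr G=\mathscr P_\omega(\mathsf{Id})^{Act}$ with $Act$ finite. Allow also atomic formulas $\varphi(E)$, where $\varphi$ is a closed modal μ-calculus formula over $Act$. Truth in $Z$ is decidable given the specification and the sentence. For a true sentence $\exists x\,\Psi(x)$, one can compute a witness that is the value of an expression at finite-state processes.*

To see the idea, consider the formula $\exists y\,(x=\mathsf{cnt}(y))$. It constrains $x$ at every depth. Nevertheless, the only candidates for $y$ are the $b$-successors of $x$. Once these are named, the quantifier can be replaced by a finite disjunction.

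We prove that this is typical. A witness can always be built, by an expression of computably bounded size, from nearby descendants of the parameters and a fixed finite set of behaviours. It follows that the negation of an existential formula is again equivalent to an existential formula. We can then decide a sentence by searching for witnesses to it and to its negation in parallel.

Example 2 shows the main obstacle. An argument need not be a descendant of the result, and whether it is depends on the equations that hold between the arguments.

## 4 An Algebraic View on the Final Coalgebra

Set functors preserve injections with non-empty domain. Factoring a map as a quotient followed by an injection therefore gives the following fact, for non-variable trees $T,U$ and any map $q$ on trees.

**(L)** Whether $\mathscr Gq(\delta T)=\mathscr Gq(\delta U)$ depends only on the two root symbols and on which entries of the list $T^1,\dots,T^r,U^1,\dots,U^r$ are identified by $q$. Identifying more entries preserves the equality.

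This information is a finite *table*. It is computable from the specification if $\mathscr G$ is effective.

Let $\sim_0$ relate all trees. Put $T\sim_{k+1}U$ if $T$ and $U$ are the same variable, or if neither is a variable and $\mathscr Gq(\delta T)=\mathscr Gq(\delta U)$ for the quotient map $q$ of $\sim_k$. These equivalences form a decreasing sequence, and each is decidable on expressions from the table. Let ${\sim}={\sim_\infty}$ be their intersection. By (L), the defining clause also holds for $k=\infty$. The *level* of a pair is

$$\lambda(T,U)=\sup\{k\mid T\sim_kU\}.$$

**Lemma 1.**

*a) $\lambda(T\sigma,U\sigma)\ge\lambda(T,U)$.*

*b) If $x\sigma\sim_kx\sigma'$ for all variables $x$ of $T$, then $T\sigma\sim_kT\sigma'$. If $T$ is not a variable, then even $T\sigma\sim_{k+1}T\sigma'$.*

*c) If $H\ne x$, $x\sigma\sim_kH\sigma$ and $\theta=[\mu x.H/x]$, then $y\sigma\sim_ky\theta\sigma$ for all $y$.*

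*d) If $\lambda(T,T')>\lambda(T,U)$, then $\lambda(T',U)=\lambda(T,U)$.*

*e) If $0<\lambda(T,U)<\infty$, then neither tree is a variable, and two of their successors form a pair of level $\lambda(T,U)-1$. Both may be successors of the same tree.*

*Proof.* Parts a) and b) follow from (L) by induction on the level. In c), only $y=x$ with $H$ a non-variable needs proof. If $x\sigma\sim_jx\theta\sigma$ and $j<k$, then b) gives $x\sigma\sim_{j+1}H\sigma\sim_{j+1}H\theta\sigma=x\theta\sigma$. Part d) is transitivity. For e), let $\ell$ be the level. By (L), $\sim_{\ell-1}$ and $\sim_\ell$ must differ on the successors. ∎

An *atom* is an element of $Z$ that is not a value of any constructor. Let $At$ be the set of atoms. The value of a non-variable tree is never an atom. We may use atoms as variables that denote themselves.

**Lemma 2.** *Trees related by $\sim$ have the same value under every valuation. Every element of $Z$ is the value of a tree over $At$. Two trees over $At$ with the same value are related by $\sim$.*

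*Proof.* The map to which (C) was applied descends to the quotient by $\sim$. By uniqueness, so does evaluation.

For each non-atom $z$, choose a decomposition $z=\hat\phi(z_1,\dots,z_r)$. Iterating these choices gives a tree $T_z$ over $At$, where $T_z=z$ for atoms. Let $e$ send atoms to themselves and every other $z$ to $\zeta(z)$. Both the identity and the map sending $z$ to the value of $T_z$ satisfy (C) for $e$. Hence they are equal.

Finally, let $T,U$ over $At$ have the same value. Either they are the same atom, or neither is a variable and $\mathscr Gq(\delta T)=\mathscr Gq(\delta U)$ for the evaluation map $q$. Induction on $k$ and (L) give $T\sim_kU$. ∎

A *dependency* is a pair $(x,H)$ of a variable $x$ and an expression $H\ne x$. In the next two lemmas, $k$ is finite and $\ell$ may be $\infty$. The first is the coalgebraic form of [10, Lemma 4].

**Lemma 3.** *If $E\not\sim_kF$ and $\lambda(E\sigma,F\sigma)\ge\ell\ge k$, then some dependency $(x,H)$, consisting of $k$-descendants of $E$ or $F$, has $\lambda(x\sigma,H\sigma)\ge\ell-k$.*

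*Proof.* We use induction on $k$, which must be positive. If $E$ or $F$ is a variable, these two expressions form the dependency. Otherwise, by (L), there are $E',F'$ among their successors with $E'\sigma\sim_{\ell-1}F'\sigma$ and $E'\not\sim_{k-1}F'$. Apply the induction hypothesis to them. ∎

The next lemma deals with the obstacle of Example 2. In the absence of dependencies, an argument that cannot be found among the descendants of the result can be erased.

**Lemma 4.** *Let $\lambda(E\sigma,U)\ge\ell\ge2k$. Suppose that no dependency $(x,H)$ consisting of $2k$-descendants of $E$ has $\lambda(x\sigma,H\sigma)\ge\ell-2k$. Call $x$ visible if $\lambda(x\sigma,V)\ge\ell-k$ for some $k$-descendant $V$ of $U$. Let $\omega$ replace all other variables by $\Omega$. Then $E\sim_kE\omega$.*

*Proof.* We prove the following by induction on $j\le k$. If $H$ and $V$ are $(k-j)$-descendants of $E$ and $U$, respectively, and $\lambda(H\sigma,V)\ge\ell-k+j$, then $H\sim_jH\omega$. The case $j=k$ is the lemma, and the case $j=0$ is trivial.

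Let $j>0$. If $H$ is a variable, it is visible, so $H\omega=H$. Otherwise $V$ is not a variable either. Let $q$ and $p$ be the quotient maps of $\sim_{\ell-k+j-1}$ and $\sim_{j-1}$.

If $q(H^i\sigma)=q(H^{i'}\sigma)$, then $H^i\sim_kH^{i'}$, since otherwise Lemma 3 gives a forbidden dependency. Then also $H^i\omega\sim_kH^{i'}\omega$. So we can define maps $f,f'$ by

$$f(q(H^i\sigma))=p(H^i),\qquad f'(q(H^i\sigma))=p(H^i\omega),$$

with both equal to $p(\Omega)$ on all other classes. By the induction hypothesis, $f$ and $f'$ agree on every $q(V^i)$. Since $\mathscr Gq(\delta(H\sigma))=\mathscr Gq(\delta V)$, we get

$$\mathscr Gp(\delta H)=\mathscr G(fq)(\delta V)=\mathscr G(f'q)(\delta V)=\mathscr Gp(\delta(H\omega)).$$

This says that $H\sim_jH\omega$. ∎

A *modulus* is a function $\kappa\colon\mathbb N\to\mathbb N$ such that $E\sim_{\kappa(s)}F$ implies $E\sim F$ whenever $|E|,|F|\le s$. A modulus exists because there are finitely many such pairs up to renaming. We need a computable one.

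**Theorem 3.** *From a specification and its table one can compute an algorithm for a modulus.*

For transition systems this is [10, Theorem 7]. We prove it for arbitrary functors in Section 6, which uses only the present section.

## 5 Eliminating Quantifier Alternation

We treat Theorems 1 and 2 together, which requires three notions.

A *colouring* is a map from $Z$ to a finite set with two properties. An atom and a non-atom never have the same colour. For each expression $E$, the colour of $E(v)$ depends only on the colours of the values $v(x)$. We admit atomic formulas stating that $E$ has a given colour.

A *$K$-sample* is a finite subset of $Z$ that contains, from each colour class, either at least $K$ elements or all of them.

A *$D$-unfolding* of $z\in Z$ is a family of entries $w_p\in Z$, indexed by the words $p$ over $\{1,\dots,r\}$ of length at most $D$, with $w_\epsilon=z$. For $|p|<D$ we require that either $w_p=\hat\phi(w_{p1},\dots,w_{pr})$ for some constructor, or $w_p$ is an atom and all $w_{pi}$ equal $w_p$. An unfolding of a tuple consists of an unfolding of each component. Unfoldings always exist, and they are defined by a quantifier-free formula $\mathrm{Unf}_D(\vec x,\vec w)$.

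**Theorem 4.** *Fix a colouring, and an enumerable set of names denoting the elements of a subset $Z_0\subseteq Z$. Suppose that:*

1. *$Z_0$ is closed under expressions, and its elements have unfoldings of every depth within $Z_0$;*
2. *quantifier-free sentences with names are decidable;*
3. *names for a $K$-sample can be computed from $K$.*

*Then every formula can be converted effectively into an equivalent existential formula with names. Truth of sentences is decidable, and for a true sentence $\exists x\,\Psi(x)$ a witness in $Z_0$ can be computed. The algorithms are uniform in the specification, its table, and the procedures assumed above.*

The proof uses three lemmas. Let $\kappa$ be the modulus from Theorem 3. The first lemma expresses an arbitrary valuation in terms of a part of it that has no small dependencies.

**Lemma 5.** *From $n,s$ one can compute $D$ with the following property. Let $v$ be a valuation of a set $X$ of at most $n$ variables. There are $Y\subseteq X$ and a substitution $\theta$, fixing $Y$ and sending each $x\in X$ to an expression over $Y$ of size at most $D$, such that:*

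*a) $v(x)=(x\theta)(v)$ for all $x\in X$;*

*b) if $E,F$ are over $X$, have size at most $s$, and $E(v)=F(v)$, then $E\theta\sim F\theta$;*

*c) if $y$ occurs in $x\theta$, then $v(y)$ is an entry of every $D$-unfolding of $v(x)$.*

*Proof.* Put $s_0=0$ and

$$k_i=\kappa(s+s_i+1),\qquad t_i=s+s_i+2\beta k_i,\qquad s_{i+1}=s_i+t_i.$$

Let $D=\max(s_n+1,k_0,\dots,k_n)$. By Lemma 2, choose trees $x\sigma$ over $At$ with values $v(x)$. Then $E(v)=F(v)$ holds exactly when $E\sigma\sim F\sigma$.

Start at stage $0$ with $Y=X$ and $\theta$ the identity. At stage $i$, property a) holds and $|\theta|\le s_i$. Suppose that some dependency $(y,H)$ over $Y$ has $|H|\le t_i$ and $v(y)=H(v)$. Remove $y$ from $Y$, replace $\theta$ by $\theta[\mu y.H/y]$, and pass to stage $i+1$. Property a) persists by Lemma 1 b) and c). At some stage $i\le n$ there is no such dependency.

Let $E,F$ be as in b). Then $E\theta\sigma\sim F\theta\sigma$. Lemma 3 with $\ell=\infty$ gives $E\theta\sim_{k_i}F\theta$, and hence $E\theta\sim F\theta$.

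Call $y$ *essential* in $x\theta$ if $x\theta\not\sim x\theta[\Omega/y]$. Any $D$-unfolding of $v(x)$ yields a tree $U$ over $At$, with value $v(x)$, whose $D$-descendants all have entries of the unfolding as values. To build $U$, use the constructors and atoms of the unfolding down to depth $D$, and arbitrary representing trees there.

Lemma 4 with $\ell=\infty$ gives $x\theta\sim_{k_i}x\theta\omega$, so $x\theta\sim x\theta\omega$. An invisible variable does not occur in $x\theta\omega$, so by Lemma 1 a) it is not essential. Thus the values of the essential variables are entries of every $D$-unfolding of $v(x)$.

Finally, replace the inessential variables of each $x\theta$ by $\Omega$. By Lemma 1 a), this changes $x\theta$ only up to $\sim$. So a) and b) persist, $Y$ is still fixed, and c) holds. ∎

**Lemma 6.** *From $n,s$ one can compute $K_0$ with the following property. Let $E=F$ be an equation in at most $n$ variables, with $|E|,|F|\le s$. Fix the values of all variables but one. Then either the equation holds for all values of the remaining variable, or it holds for at most $K_0$ of them.*

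*Proof.* Take $D$ from Lemma 5, and choose a $D$-unfolding of each fixed value. Let $z$ be the remaining variable, let $v$ be a solution, and take $Y,\theta$ for $v$.

If $z\notin Y$, then $v(z)$ is the value of an expression of size at most $D$ in the fixed variables. If $z$ occurs in $x\theta$ for some $x\ne z$, then $v(z)$ is an entry of a chosen unfolding. The number of values in these two cases has a computable bound $K_0$.

In the remaining case, Lemma 5 a) also holds for every $v'$ that differs from $v$ only at $z$. By Lemma 5 b), $E(v')=(E\theta)(v')=(F\theta)(v')=F(v')$. ∎

**Lemma 7 (small witnesses).** *From a quantifier-free formula $\psi(\vec x,\vec y)$ without names, one can compute $D$ and $K$ with the following property. Let $\vec w$ be any $D$-unfolding of a tuple $\vec a$, and let $S$ be any $K$-sample. If $\exists\vec y\,\psi(\vec a,\vec y)$ holds, then it has a witness whose components are values of expressions of size at most $D$ at elements of $\vec w$ and $S$.*

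*Proof.* Let $\psi$ have $n$ variables and $J$ equations, whose sides have size at most $s$. Take $D$ from Lemma 5. Take $K_0$ from Lemma 6 for $n$ and $s+nD$, and put $K=JK_0+1$.

Let $v$ satisfy $\psi$, with $v(\vec x)=\vec a$, and take $Y,\theta$ for $v$. Call $y\in Y$ *tied* if it occurs in $x\theta$ for some $x$ in $\vec x$. By Lemma 5 c), the values of the tied variables lie in $\vec w$.

We move the values of the other variables of $Y$ into $S$, one at a time. We preserve their colours. We also keep $E\theta=F\theta$ false for each equation $E=F$ of $\psi$ that is false under $v$. If the colour class of the current value is contained in $S$, no change is needed. Otherwise $S$ offers at least $K$ values of that colour. Each equation to be kept false fails at the current value, so by Lemma 6 it excludes at most $K_0$ values. Hence a suitable value remains.

Let $u$ be the resulting valuation of $Y$, and put $v'(x)=(x\theta)(u)$ for all variables $x$ of $\psi$. The tied variables were not changed, so $v'(\vec x)=\vec a$. Equations of $\psi$ true under $v$ are true under $v'$ by Lemma 5 b). False ones stay false by construction. Finally, $E(v')=(E\theta)(u)$ has the same colour as $(E\theta)(v)=E(v)$. So $v'$ satisfies $\psi$. ∎

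*Proof of Theorem 4.* Existential formulas are closed under $\wedge$, $\vee$ and $\exists$. It therefore suffices to convert the negation of a formula $\exists\vec y\,\psi(\vec x,\vec y)$ with $\psi$ quantifier-free. We treat the names in $\psi$ as further variables in $\vec x$.

Compute $D,K$ by Lemma 7, and names for a $K$-sample $S$. Let $\psi^*(\vec x,\vec w)$ be the finite disjunction of all $\psi(\vec x,\vec H)$, where $\vec H$ ranges over tuples of expressions of size at most $D$ in $\vec w$ and these names. Unfoldings exist, and Lemma 7 applies to each of them. Hence

$$\neg\exists\vec y\,\psi(\vec x,\vec y)\iff\exists\vec w\,\bigl(\mathrm{Unf}_D(\vec x,\vec w)\wedge\neg\psi^*(\vec x,\vec w)\bigr).$$

By Lemma 7 and conditions 1 and 3, every true existential sentence with names has a witness in $Z_0$. To decide a sentence, convert both it and its negation, and search for named witnesses in parallel using condition 2. Exactly one search succeeds. For a true sentence $\exists x\,\Psi(x)$, converting $\Psi$ and searching yields a name for $x$. ∎

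*Proof of Theorem 1.* Use two colours, atom and non-atom. This is a colouring, since $E(v)$ is an atom exactly when $E$ is a variable whose value is an atom.

As $\mathscr G$ is finitary, every element of $\mathscr GZ$ is an instance of a shape. So there are two cases, which depend only on $\mathscr G$.

* Finitely many shapes cover $\mathscr GZ$. We add their constructors to every specification, and then $At$ is empty.
* No finite set of shapes covers $\mathscr GZ$. Then $At$ is infinite for every specification, since finitely many atoms could be covered by finitely many further shapes.

In the first case the names are the closed expressions. In the second they are all expressions over a countable set of variables, read as distinct atoms. Condition 1 holds because $E\sim\hat\phi_A(E^1,\dots,E^r)$ when $E$ has root $A$. Condition 2 follows from Lemma 2 and Theorem 3.

For condition 3, take $K$ atoms if there are any. To find non-atoms, start from $S=\{\Omega\}$. While $|S|<K$, look for a constructor applied to members of $S\cup At$ whose value is outside $S$, and add that value. Permuting atoms preserves $\sim$, so it suffices to try the atoms occurring in the names of $S$ and $r$ further atoms, if atoms exist.

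If no new value is found, then $S\cup At$ is closed under constructors. By induction on $k$ and Lemma 1 b), each tree over $At$ is then $\sim_k$-related to a member of $S\cup At$. For a non-variable tree and $k\ge1$, that member is in $S$. As $S$ is finite, one member serves for all $k$. So $S$ contains all non-atoms.

Theorem 4 now applies. For a fixed specification the table is finite data, which proves a). For effective $\mathscr G$ it can be computed, which proves b). ∎

## 6 Computing a Modulus

This section proves Theorem 3. The plan is that of Jančar [10], which builds on [16]. From a pair of high finite level we produce a long sequence of pairs of decreasing level that share one substitution, and we show that such sequences are short. Two changes are needed for arbitrary functors. An argument of one tree may have no counterpart in the other, and Lemma 1 e) may return two successors of the same tree.

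All trees in this section are expressions. When we write $E\sigma$, the variables of $E$ lie in the domain of $\sigma$.

Fix an arbitrary function $\gamma\colon\mathbb N\to\mathbb N$, regarded as a guess for a modulus. The constants below are computed from the specification and finitely many values of $\gamma$. These values are consulted in Lemma 9 and in two applications of Lemma 8. Let $B$ be the set of pairs $(E,F)$ such that $|E|,|F|\le s$ and $E\sim_{\gamma(s)}F$ for some consulted argument $s$. It is finite up to renaming. Let $L\le\infty$ be the least level of a pair in $B$. By Lemma 1 a), every instance of a pair in $B$ has level at least $L$.

**Lemma 8.** *From $n$ and a computable non-decreasing $g$, one can compute $K$ for which the following is impossible: pairs $(E_j,F_j)$, $0\le j\le K$, over a common set of $n$ variables, with $|E_j|,|F_j|\le g(j)$, and a substitution $\sigma$ with*

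$$L>\lambda(E_0\sigma,F_0\sigma)>\dots>\lambda(E_K\sigma,F_K\sigma).$$

*Proof.* We use induction on $n$. Put $k=\gamma(g(0))$ and $K=k+1+K'$. Here $K'=0$ if $n=0$. Otherwise $K'$ is the constant for $n-1$ and $g'(j)=g(j+k+1)+g(0)+\beta k$.

Suppose such a sequence exists, and let $\ell\ge k$ be its first level. The pair $(E_0,F_0)$ is not in $B$, so $E_0\not\sim_kF_0$. Lemma 3 gives a dependency $(x,H)$ with $|H|\le g(0)+\beta k$ and $x\sigma\sim_{\ell-k}H\sigma$. In particular $n>0$.

Let $\theta=[\mu x.H/x]$. For $j>k$ the $j$-th level is below $\ell-k$. By Lemma 1 b)–d), it is unchanged if $(E_j,F_j)$ is replaced by $(E_j\theta,F_j\theta)$. These $K'+1$ pairs omit $x$, contradicting the choice of $K'$. ∎

**Lemma 9.** *One can compute $c\ge\beta$ and $d\ge1$ such that, whenever $\ell=\lambda(T,U)$ satisfies $d\le\ell<L$, one of the following holds.*

*(i) Some pair $(E\sigma_T,F\sigma_T)$ with $|E|,|F|\le c$ has level in $[\ell-d,\ell-1]$.*

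*(ii) Some non-variable $E$ with $|E|\le c$ has $\lambda(E\sigma_T,T)>\ell$, and for each variable $x$ of $E$ there is a $d$-descendant $V_x$ of $U$ with $\lambda(x\sigma_T,V_x)\ge\ell-d$.*

*Proof.* Put $s_0=1$, $k_i=\gamma(s_i+1)$ and $s_{i+1}=2s_i+2\beta k_i$, for $i\le m$. Let $c=\max(\beta,s_{m+1})$ and $d=1+2\max_ik_i$.

We construct non-variable expressions $E_i$ with at most $m-i$ variables, $|E_i|\le s_i$ and $\lambda(E_i\sigma_T,T)>\ell$. Start with $E_0=A(\vec x)$, where $A$ is the root of $T$.

Suppose a dependency $(x,H)$ of $2k_i$-descendants of $E_i$ has $\lambda(x\sigma_T,H\sigma_T)\ge\ell-2k_i$. If this level is below $\ell$, then (i) holds. Otherwise put $E_{i+1}=E_i[\mu x.H/x]$, which has the required properties by Lemma 1 b) and c). This can happen at most $m$ times.

If there is no such dependency, Lemma 4 gives $E_i\sim_{k_i}E_i\omega$. This pair belongs to $B$, so $E=E_i\omega$ satisfies (ii). ∎

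**Local pairs.** For a non-variable $W$, let $\tau^h_W$ be a substitution listing the subtrees of $W$ at depth at most $h$. It needs at most $n_h=1+m+\dots+m^h$ variables. Define

$$\mathcal N(W,h,s)=\{E\tau^h_W : |E|\le s\},$$

$$\mathcal P(W,s)=\{E\sigma_S : |E|\le s,\ S\text{ a non-variable subtree of }W\}.$$

Two facts follow directly from the definitions.

**(N)** If $T\in\mathcal N(W,h,s)$ is not a variable, then $E\sigma_T\in\mathcal N(W,h+1,s+|E|)$.

**(P)** Every member of $\mathcal P(E\sigma_S,s)$ either lies in $\mathcal P(S,s)$ or has the form $E'\sigma_S$ with $|E'|\le|E|+s$. Hence $W'\in\mathcal P(W,s')$ implies $\mathcal P(W',s)\subseteq\mathcal P(W,s+s')$.

Fix $h=2d+1$, $c_0=(m+3)dc$ and $c_1=c+\beta d$. A pair is *local at* a non-variable $W$ if both its members lie in $\mathcal N(W,h,c_0)$.

**Lemma 10.** *One can compute a non-decreasing function $N>d$ with the following property. Let $|T|+|U|\le s$, and let $\ell=\lambda(T,U)$ satisfy $N(s)\le\ell<L$. Then some pair with level in $[\ell-N(s),\ell-1]$ is local at a member of $\mathcal P=\mathcal P(T,c_1)\cup\mathcal P(U,c_1)$.*

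*Proof.* Let $e$ count the expressions of size at most $c_1$ over $m$ variables, so that $|\mathcal P|\le es$. Put $M=(es)^2$ and $N(s)=M+d+1$. Suppose the conclusion fails. We construct pairs in $\mathcal P^2$ of level $\ell-j$ at times $j=0,\dots,M$, starting from $(T,U)$. This is impossible, since they are distinct.

Each side of the pair passes through *rounds*, and both start a round at time $0$. At the start of a round, that side is a subtree $S$ of $T$ or $U$. Let $W\in\mathcal P$ be the other side at that moment, and apply Lemma 9 to $(S,W)$. Case (i) gives a forbidden pair local at $S$. So (ii) holds, and we replace $S$ by $E\sigma_S$ without changing the level. If both sides start a round, we treat them one after the other.

To advance the time, apply Lemma 1 e). Two successors of the same side would form a forbidden pair local at that side. So each side moves to one of its own successors. After $i$ steps of a round, the side is $H\sigma_S$ for an $i$-descendant $H$ of $E$. The round ends when $H$ is a variable, and the next round then starts. The sides stay in $\mathcal P$ provided every round ends within $d$ steps.

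Suppose a round starts at time $j$, and $H$ is not a variable at time $j+d$. Replace $H\sigma_S$ by the result of substituting $V_x$ for each variable $x$ of $H$. By Lemma 1 b) and d), the pair still has level $\ell-j-d$. The new side lies in $\mathcal N(W,d,c+(m+1)\beta d)$. The other side arose from $W$ by $d$ successor steps and at most $d+1$ replacements. By (N) it lies in $\mathcal N(W,2d+1,(2d+1)c)$. So the pair is local at $W$, which is again forbidden. ∎

**Lemma 11.** *One can compute $c_2\ge c_1$ and a non-decreasing function $N'$ with the following property. Suppose a pair local at $W$ has level $\ell$, where $N'(|W|)\le\ell<L$. Then some pair with level in $[\ell-N'(|W|),\ell-1]$ is local at a member of $\mathcal P(W,c_2)$.*

*Proof.* We first note a consequence $(*)$ of Lemma 9. If $\ell'=\lambda(T,U)$ satisfies $d\le\ell'<L$, there is a pair with level in $[\ell'-d,\ell'-1]$ that is

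1. as in Lemma 9 (i), or
2. local at $U$, or
3. of the form $(x\sigma_T,V)$, with $V$ a $d$-descendant of $U$.

Indeed, suppose (ii) holds and 3 fails. Then $x\sigma_T\sim_{\ell'}V_x$ for all variables $x$ of $E$. Substituting the $V_x$ in $E$ therefore gives a tree whose level with $U$ is $\ell'$. Lemma 1 e) and (N) now give case 2.

Let $\tau=\tau^h_W$ and $g(j)=c_0+jc$. Take $K$ from Lemma 8 for $n_h$ and $g$. Put

$$t=g(K)d,\qquad c'=1+\beta t,\qquad c_2=c'+c_1,\qquad N'(s)=Kt+N(2s+2c').$$

We proceed in stages. At stage $j$ we have a pair $(E\tau,F\tau)$ with $|E|,|F|\le g(j)$. Stage $0$ is the given pair. If neither $E$ nor $F$ is a variable, Lemma 1 e) supplies the pair for the next stage.

Otherwise, say $F$ is a variable. Put $E_0=E$ and $U_0=F\tau$, which is a subtree of $W$. While $E_i$ is a non-variable different from $E_0,\dots,E_{i-1}$, apply $(*)$ to $(E_i\tau,U_i)$.

* Case 1 supplies the pair for the next stage.
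* In case 2 we stop with a pair local at $U_i$.
* Case 3 gives a pair $(E_{i+1}\tau,U_{i+1})$, where $E_{i+1}$ is an argument of $E_i$.

This loop applies $(*)$ at most $|E|$ times. If it ends because $E_i$ is a variable, we stop with $(E_i\tau,U_i)$. If it ends because $E_i=E_{i'}$ for some $i'<i$, we stop with $(U_{i'},U_i)$. By Lemma 1 d), this pair has the same level as $(E_i\tau,U_i)$.

Levels decrease strictly from stage to stage, so by Lemma 8 we stop before stage $K$. Each stage lowers the level by at most $t$, so all levels stay above $d$. Each $U_i$ is a $t$-descendant of a subtree of $W$, and so lies in $\mathcal P(W,c')$. If we stopped in case 2, we are done. Otherwise we have two members of $\mathcal P(W,c')$ with level in $[\ell-Kt,\ell]$. Lemma 10 and (P) finish the proof. ∎

*Proof of Theorem 3.* We first compute a function $\kappa_\gamma$ with the following property.

$(\dagger)$ If $|E|,|F|\le s$, and $\ell=\lambda(E,F)$ is finite and at most $L$, then $\ell<\kappa_\gamma(s)$.

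Let $e'$ count the pairs of expressions of size at most $c_0+c_2$ over $n_{h+1}$ variables. Take $K$ from Lemma 8 for $n_{h+1}$ and $g(j)=c_0+(j+1)c_2$. Put $M=2(s+\beta)e'K$.

If $\ell$ exceeds a number computable from $s$, we can do the following. Apply Lemma 1 e) to obtain a pair $(T,U)$ of level below $L$, with $|T|,|U|\le s+\beta$. Then apply Lemma 10 once and Lemma 11 $M$ times. This gives pairs $P_0,\dots,P_M$ of strictly decreasing level, with $P_j$ local at some $W_j$. The required lower bound on $\ell$ is computable because $|W_j|\le s+\beta+(j+1)c_2$.

By (P), we can write $W_j=H_j\sigma_{S_j}$, where $S_j$ is a non-variable subtree of $T$ or $U$, so that each index $j$ satisfies one of two conditions. Either $|H_j|\le c_2$, in which case we call $j$ a *restart*, or $S_j=S_{j-1}$ and $|H_j|\le|H_{j-1}|+c_2$. The index $0$ is a restart. Both members of $P_j$ lie in $\mathcal N(S_j,h+1,c_0+|H_j|)$.

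The $P_j$ are distinct, so there are at most $2(s+\beta)e'$ restarts. By Lemma 8, a restart and the non-restarts directly following it make up at most $K$ indices. Hence there are at most $M$ indices, a contradiction. This proves $(\dagger)$. The consulted values of $\gamma$ did not depend on $s$.

Let $s_B$ bound the sizes of the expressions in $B$. Call $\gamma$ *confirmed* if every pair in $B$ has level at least $\kappa_\gamma(s_B)$. This can be checked using the table. If $\gamma$ is confirmed, then $L=\infty$, since a pair of $B$ attaining a finite $L$ would violate $(\dagger)$. In that case $(\dagger)$ says that $\kappa_\gamma$ is a modulus.

If $\gamma$ is itself a modulus, then $B\subseteq{\sim}$, so $\gamma$ is confirmed. Only finitely many of its values are consulted, so some function of finite support is confirmed too. We enumerate the functions of finite support until we find a confirmed one. ∎

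## 7 Case Studies

### 7.1 Labelled transition systems

We use three known facts about the μ-calculus.

* Satisfiability is decidable, and a satisfiable formula has a finite model, which can be computed [19].
* From a finite process one can compute a formula that defines its bisimilarity class [18].
* Model checking is decidable for processes given by first-order grammars. They generate equational graphs [10, 16], whose monadic second-order theories are decidable [5].

*Proof of Theorem 2.* Let $\Gamma$ be the Fischer–Ladner closure of the μ-calculus formulas in the sentence. The *type* of a behaviour is the set of formulas of $\Gamma$ that it satisfies. Its colour records its type and whether it is an atom.

Consider the transition system formed by the descendants of $E$, with each variable $x$ identified with the state $v(x)$ of $Z$. Its root is bisimilar to $E(v)$. A play of the evaluation game that enters $Z$ does so at some $v(x)$, with a formula of $\Gamma$, and never returns. So the type of $E(v)$ depends only on the types of the $v(x)$, and we have a colouring. By the same argument, the type of a state depends only on the sets of types of its $a$-successors, for $a\in Act$.

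As names we take expressions with finite processes substituted for their variables. The set $Z_0$ is closed under expressions and under transitions. In a decomposition $z=\hat\phi(z_1,\dots,z_r)$, each $z_i$ is either a successor of $z$ or is ignored by $\phi$, in which case it can be replaced by $z$. This gives condition 1.

For condition 2, add nullary symbols for the states of the finite processes involved. Equality is then decidable by Lemma 2 and Theorem 3 for the enlarged specification. Whether $z$ is an atom can be tested by trying the decompositions just described. Types are computed by model checking.

For condition 3, put $K'=(r+1)2^{K|Act|}$. For each type, repeatedly ask for a finite model that is not bisimilar to those already found, stopping after $K'$ models or when there is none. This gives a finite set $S'$ containing, for each type, $K'$ behaviours or all of them. Let $S$ be the finite set of behaviours whose successors all lie in $S'$. Its members are finite-state. We show that $S$ is a $K$-sample.

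Let $z_1,\dots,z_j$, with $j\le K$, be distinct and of one colour. Classify their successors $u$ by their type and by the set of pairs $(i,a)$ such that $u$ is an $a$-successor of $z_i$. In each class with more than $r+1$ members, keep $r+1$ and delete the transitions from the $z_i$ to the others. The resulting behaviours are still distinct and have the same type as before. Any $z_i$ affected has more than $r$ successors both before and after, so it is an atom in both cases.

At most $K'$ successors of each type remain. Replace them injectively by members of $S'$ of the same types. This preserves colours and distinctness, and yields $j$ elements of $S$. Hence $S$ is a $K$-sample, and Theorem 4 applies. ∎

### 7.2 Weighted systems

A behaviour is *finite-state* if only finitely many elements of $Z$ are reachable from it. For transition systems given by first-order grammars, this property is decidable [9], as is reachability of deadlock. Negative weights change both answers, although Theorem 1 still applies.

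**Theorem 5.** *Let $\mathscr G=(\mathbb Z^{(-)})^{\{a,b\}}$. Given a specification and a closed expression, it is undecidable whether its value (a) can reach a behaviour with no transitions, and whether it (b) is finite-state.*

*Proof.* We use $\mathsf{diff}$ from Example 2, and symbols with $\zeta(\mathsf a(x))=a.x$ and $\zeta(\mathsf b(x))=b.x$. For a word $u$, let $u(x)$ be the corresponding composite of $\mathsf a$ and $\mathsf b$.

(a) Let $(u_i,v_i)_i$ be an instance of Post's correspondence problem. Put

$$\zeta(\mathsf e)=2a.\mathsf e,\qquad\zeta(\mathsf p(x,y))=a.\mathsf{diff}(x,y)+\sum_ib.\mathsf p(u_i(x),v_i(y)).$$

Start from a constant with transitions $\sum_ib.\mathsf p(u_i(\mathsf e),v_i(\mathsf e))$. We have $u(\mathsf e)=v(\mathsf e)$ exactly when $u=v$. The only reachable behaviours that can lack transitions are the values of $\mathsf{diff}$. One of them does exactly when the instance has a solution.

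(b) We first encode non-deterministic counter machines with increment, reset and decrement, where decrement blocks at zero. Let $\mathsf{nil}$ have no transitions. A counter with $i$ increments and $j$ decrements since its last reset is stored in two parameters, $x=\mathsf a^i(\mathsf{nil})$ and $y=\mathsf a^j(\mathsf{nil})$.

Each control location is a symbol with one transition of weight $1$ per available instruction. For an increment or reset, the target is the call $k$ of the next location with updated parameters. For a decrement, it is

$$\mathsf{diff}(\mathsf{pair}(x,k),\mathsf{pair}(y,k)),\qquad\text{where }\zeta(\mathsf{pair}(x,k))=a.x+b.k.$$

If the counter is zero, this target has no transitions. Otherwise it leads to $x$, $y$ and $k$.

We now use the budget construction for reset nets [6, 14]. Let $M$ be a deterministic two-counter machine. Our machine has counters $C_1$, $C_2$, *budget* and *spent*, all initially zero, and it works in passes. A pass starts with some number $n$ of tokens in *budget* and simulates $M$ from its initial state, as follows.

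* Each simulated step takes a token from *budget*. The token goes to $C_i$ if the step increments $C_i$, and to *spent* otherwise.
* A decrement also moves a token from $C_i$ to *spent*. Taking the zero branch of a test resets $C_i$.
* Between simulated steps the pass may end. It then resets *budget*, moves any number of tokens from the other counters to *budget*, resets the other counters, and adds one token to *budget*.

The next pass starts with at most $n+1$ tokens. It starts with exactly $n+1$ only if no token was lost, and this is possible exactly when $M$ can run for $n$ steps.

If $M$ halts, then $n$ is bounded. So is the number of increments of any counter between two resets. Hence only finitely many behaviours are reachable. If $M$ does not halt, the decrements of *budget* expose the distinct behaviours $\mathsf a^n(\mathsf{nil})$ for all $n\ge1$. ∎

**Remark.** The sum $\oplus$ of [1] may be used inside closed generalized regular expressions, but it cannot be added as an operation on $Z$. For $\mathscr G=\mathscr P_\omega$, the operations $\emptyset$, $\{x\}$ and $\oplus$ make $Z$ a model of extensional adjunctive set theory, which is essentially undecidable [20]. For deterministic automata, closed equations $E\oplus F=F$ express inclusion of simple deterministic languages, which is undecidable [8].

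## 8 Discussion

We have shown that decidability in the generic setting of [1] survives both recursion with parameters and arbitrary quantification over behaviours. The functor enters only through a finite table and the number of atoms. In particular, it need not preserve weak pullbacks.

The closest results on quantifiers concern term algebras. Mal'cev [13], Maher [12], and Comon and Lescanne [4] decide first-order theories of trees. Extensions cover finite terms modulo shallow equations [3] and regular membership constraints [2]. The idea of solving the equations first, and then choosing the remaining variables to satisfy the disequations, comes from this work. The operations there are constructors. Here an operation may have infinitely many states, may use an argument at infinitely many depths, and may lose it by cancellation. Lemmas 4–7 recover a bounded search in this setting.

The closest results on recursion decide single equations, for transition systems [10, 16] and for probabilistic pushdown automata [7]. Section 6 takes from [10] the bound on decreasing sequences, the balancing of one side by descendants of the other, and the verification of a guessed finite basis. Higher-order parameters cannot be added, since tree equivalence of higher-order recursion schemes is already undecidable [21].

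Several questions remain. We have not implemented the procedure or determined its complexity. Closed equations for transition systems are already Ackermann-complete [11], so an implementation would have to aim at useful fragments. Operations that inspect their arguments, such as zipping of streams or parallel composition, lie outside our format. Finally, Theorems 2 and 5 suggest asking for exactly which functors modal fixed-point predicates can be added.
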